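\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\prob}{\mathcal{P}}
\newcommand{\dW}{d_{\mathrm{W}}}
\newcommand{\dGW}{d_{\mathrm{GW}}}
\newcommand{\dWL}[1]{d_{\mathrm{WL}}^{[#1]}}
\newcommand{\lab}{\mathfrak{l}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Haus}{\mathcal{H}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}{Definition}

\begin{document}
\title{Weisfeiler-Lehman meets Riemann:\\ order 13 suffices in every dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Weisfeiler-Lehman (WL) tests form a hierarchy of polynomial time relaxations of graph isomorphism, and no fixed level of this hierarchy distinguishes all graphs. Combined with optimal transport, the tests give a hierarchy of lower bounds for the Gromov-Wasserstein (GW) distance. We prove that on Riemannian manifolds this hierarchy is complete at a fixed level, \emph{independent of the dimension}: a compact metric measure space at order-$13$ WL distance zero from a closed connected Riemannian manifold is isomorphic to that manifold. No genericity or analyticity is assumed, and the result extends to finite-dimensional Alexandrov spaces. Consequently, the order-$13$ WL distance induces the GW topology on every compact family of such spaces. It also follows that a manifold is determined by the integrals of its heat kernel over multigraphs of treewidth at most $13$, whereas the integrals over cycles give only its spectrum. The proof rests on a new fact about trilinear forms: in any dimension, four random vectors generate subspaces on whose orthogonal complements the form vanishes.
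\end{abstract}

\section{Introduction}

The Weisfeiler-Lehman (WL) test \cite{WL68} compares two graphs by repeatedly refining colors. Its version of order $k$ colors $k$-tuples of vertices, runs in polynomial time for fixed $k$, and is the usual yardstick for higher order graph neural networks. Chen, Lim, M\'emoli, Wan and Wang \cite{CLMWW22} turned the first order test into a distance between labeled Markov chains and related it to the Gromov-Wasserstein (GW) distance \cite{Mem11}. They proposed extending the construction to Riemannian manifolds and to higher orders, and conjectured that a suitable distance of order $k$ approaches a GW distance as $k\to\infty$.

However, the cost of order $k$ is exponential in $k$, so one wants to know whether some \emph{fixed} order already separates everything that the GW distance separates. For graphs the answer is no: Cai, F\"urer and Immerman \cite{CFI92} showed that the order must grow linearly with the number of vertices. For geometric data the natural strategy is to spend the points of a tuple on a coordinate frame. This leads to an order that grows with the dimension, as in the theorem of \cite{DR23} that order $d-1$ identifies finite point clouds in $\R^d$.

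\paragraph{New results and connections to related work.}
We show that on manifolds a fixed order suffices. \emph{The WL distance of order $13$ separates every closed connected Riemannian manifold, of any dimension, from every other compact metric measure space} (Theorem~\ref{thm:main}). The same holds for finite-dimensional Alexandrov spaces. Order $13$ also separates compactly supported densities in $\R^d$, connected submanifolds of $\R^d$, and nondegenerate smooth graphons, each within its own class (Corollary~\ref{cor:kernels}).

A bounded number of points cannot fix a frame in a round sphere of high dimension. There the remaining ambiguity is harmless, because it comes from isometries. The danger, which is real for the graphs of \cite{CFI92}, is an ambiguity that looks like a symmetry on all short tuples without being one. We rule this out in a tangent space. Ten generic tangent vectors generate a subspace along which second order data determine the whole geometry. Second order data are matrices, and matrices are classified up to an orthogonal change of basis by traces, which the WL hierarchy can compute. The number ten comes from an induction on dimension in which every step uses up one random vector and recovers another (Lemma~\ref{lem:four}).

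Earlier reconstruction results are of a different kind. Gromov's theorem \cite{Gro99} uses the laws of distance matrices of all sizes; see \cite{XW26} for a transport distance built from these laws. M\'emoli and Needham \cite{MN22} study what distance distributions alone determine. The order-two distance profile distance of Hur, Khoo and Wang \cite{HKW26} is a metric on all compact metric measure spaces. It therefore separates all finite graphs, which no fixed order of the WL hierarchy can do. Measure-valued color refinement for graphons, and its description by homomorphism densities, are due to Greb\'ik and Rocha \cite{GR22} and B\"oker \cite{Bok23}, following \cite{Dvo10} for graphs. Section~\ref{sec:distance} adapts these constructions and that of \cite{CLMWW22}; the new results begin in Section~\ref{sec:main}.

Two classical ideas enter the proof: splitting and identifying spaces along singular values, as in Littlewood's reduction of matrices under unitary equivalence \cite{Lit53}, and Specht's trace criterion \cite{Spe40}. Generic stabilizers \cite{AVE67} and Laplacian algebras \cite{MR20} guided the approach, but we use no result from those theories.

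All proofs are in the Appendix.

\section{Preliminaries}\label{sec:pre}

\subsection{The Weisfeiler-Lehman test}

For a tuple $\bar x=(x_1,\dots,x_k)$, let $\bar x[i\leftarrow w]$ be the result of replacing $x_i$ by $w$. The test of order $k\ge2$ first colors each $k$-tuple of vertices by its pattern of equalities and adjacencies. Each round appends to the color $c(\bar x)$ the multiset of the vectors $(c(\bar x[i\leftarrow w]))_{i\le k}$, as $w$ runs over the vertices. Two graphs are distinguished if their color histograms differ in some round.

\subsection{Probability measures and optimal transport}

For a complete separable metric space $Z$, let $\prob(Z)$ be the space of probability measures with finite first moment, with the $1$-Wasserstein distance $\dW$. It is again complete and separable. We write $f_\#\mu$ for a pushforward. We use the following form of the \emph{gluing lemma} \cite{Vil09}: if $f_\#\mu=f'_\#\mu'$, then some coupling of $\mu$ and $\mu'$ is concentrated on $\{(x,x'):f(x)=f'(x')\}$.

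\paragraph{Kernel spaces.}
A \emph{kernel space} $X$ is a compact metrizable space with a fully supported Borel probability measure $\mu_X$ and a continuous symmetric function $\kappa_X:X\times X\to\R$. A \emph{metric measure space} (MMS) is a compact metric space $(X,d_X)$ with such a measure. Unless stated otherwise, its kernel is $d_X$. An isomorphism of MMSs is a measure-preserving surjective isometry.

\paragraph{The Gromov-Wasserstein distance.}
For MMSs $X$ and $Y$, put
\[
\dGW(X,Y)=\inf_\gamma\iint|d_X(x,x')-d_Y(y,y')|\,d\gamma(x,y)\,d\gamma(x',y'),
\]
where $\gamma$ ranges over the couplings of $\mu_X$ and $\mu_Y$. This is a metric on isomorphism classes \cite{Mem11}.

\subsection{Manifolds and Alexandrov spaces}

By an \emph{Alexandrov space} we mean a compact geodesic space of finite positive Hausdorff dimension with curvature at least $c$, for some $c\le0$. The curvature condition concerns only the distances within quadruples of points: the three comparison angles at one point of a quadruple, taken in the plane of curvature $c$, sum to at most $2\pi$ \cite{BGP92}. The dimension $d$ is an integer. The default measure is the normalized Hausdorff measure $\Haus^d$. Closed connected Riemannian manifolds are Alexandrov spaces, and so are convex bodies and convex hypersurfaces with their intrinsic metrics.

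\section{The WL distance of order $k$}\label{sec:distance}

As in \cite{CLMWW22}, we replace multisets by probability measures. Fix $k\ge2$. Give every finite product of metric spaces the average of the coordinate distances, and set
\[
Z_0=\R^{k\times k},\qquad Z_{t+1}=Z_t\times\prob(Z_t^k).
\]

\begin{definition}[WL hierarchy of order $k$]
For a kernel space $X$, define $\lab_X^t:X^k\to Z_t$ by
\begin{align*}
\lab_X^0(\bar x)&=(\kappa_X(x_i,x_j))_{i,j\le k},\\
\lab_X^{t+1}(\bar x)&=\Big(\lab_X^t(\bar x),\ \big(w\mapsto(\lab_X^t(\bar x[i\leftarrow w]))_{i\le k}\big)_\#\mu_X\Big).
\end{align*}
\end{definition}

These maps are uniformly continuous, by induction on $t$.

\begin{definition}[WL distance of order $k$]
The distance of order $k$ and depth $t$, and the distance of order $k$, are
\[
\dWL{k,t}(X,Y)=\dW\big((\lab_X^t)_\#\mu_X^{\otimes k},(\lab_Y^t)_\#\mu_Y^{\otimes k}\big),
\qquad \dWL{k}=\sup_{t\ge0}\dWL{k,t}.
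\]
\end{definition}

\begin{proposition}\label{prop:basic}
Both are pseudo-distances, and $\dWL{k}\le\dGW$ on MMSs. For spaces with at most $n$ points, $\dWL{k,t}$ is computed by solving at most $t\,n^{2k}$ transport problems of size $n$ and one of size $n^k$.
\end{proposition}

\subsection{Comparison with the WL test}

View a graph as an MMS with the uniform measure, with distance $1$ between adjacent vertices and $2$ between other distinct vertices. For two graphs of the same size, the hierarchy records the same information as the test of order $k$. Thus, by \cite{CFI92}, no $\dWL{k}$ is a metric on finite MMSs.

Two standard descriptions of the test carry over. The first is a version of Hella's bijective pebble game \cite{Hel96}, with couplings in place of bijections. A \emph{subtuple} is obtained by picking entries of a tuple in any order, with repetitions allowed.

\begin{definition}[$k$-correspondence]\label{def:corr}
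Let $X$ and $Y$ be compact metrizable spaces with fully supported probability measures. A \emph{$k$-correspondence} is a family of relations $\equiv$ between $X^j$ and $Y^j$, $0\le j\le k$, in which the empty tuples are related and the following hold whenever $\bar x\equiv\bar y$.
\begin{enumerate}
\item[(S)] Corresponding subtuples of $\bar x$ and $\bar y$ of length at most $k$ are related.
\item[(C)] There is a coupling $\gamma$ of $\mu_X$ and $\mu_Y$ such that, for every $(w,w')\in\supp\gamma$, corresponding subtuples of $(\bar x,w)$ and $(\bar y,w')$ of length at most $k$ are related.
\end{enumerate}
A function defined on both $X^j$ and $Y^j$ is \emph{preserved} if it takes equal values on related tuples.
\end{definition}

Property (C) has two consequences that we use throughout. The first holds because $\supp\gamma$ projects onto both $X$ and $Y$.
\begin{enumerate}
\item[(E)] If $\bar x\equiv\bar y$ have length less than $k$, then for every $w\in X$ there is $w'\in Y$ with $(\bar x,w)\equiv(\bar y,w')$, and conversely.
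\item[(I)] Let $j\le k$. Suppose that a bounded function of $j+1$ variables is a fixed Borel function of preserved Borel functions, each involving at most $k$ of the variables. Then its integral over one variable is preserved.
\end{enumerate}

\begin{proposition}\label{prop:game}
If $\dWL{k}(X,Y)=0$, then some $k$-correspondence between $X$ and $Y$ preserves the kernel.
\end{proposition}

The second description uses homomorphism densities. For a finite multigraph $G$, with loops allowed, let
\[
\hom(G,X)=\int_{X^{V(G)}}\prod_{uv\in E(G)}\kappa_X(x_u,x_v)\,d\mu_X^{\otimes V(G)}.
\]

\begin{proposition}\label{prop:hom}
If $\hom(G,X)=\hom(G,Y)$ for all $G$ of treewidth at most $k$, then $\dWL{k}(X,Y)=0$.
\end{proposition}

\section{The WL distance on manifolds}\label{sec:main}

\begin{theorem}\label{thm:main}
Let $X$ be a closed connected Riemannian manifold, or more generally an Alexandrov space, of any dimension. Let $Y$ be any MMS. Then $\dWL{13}(X,Y)=0$ if and only if $X$ and $Y$ are isomorphic.
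\end{theorem}

The feature of a manifold that we use is the inverse of its exponential map. We isolate the required properties in a definition. Balls $B(x,\varepsilon)$ are closed, and Euclidean spaces have finite positive dimension.

\begin{definition}[Logarithm]\label{def:log}
A \emph{logarithm} of an MMS $X$ at $x$ is a bounded $\mu_X$-measurable map $L$ from $X$ to a Euclidean space $V$, with $Lx=0$, such that:
\begin{enumerate}
\item[(L1)] $|Lz-Lz'|=d_X(z,z')+o(\varepsilon)$ uniformly for $z,z'\in B(x,\varepsilon)$, as $\varepsilon\to0$;
\item[(L2)] the pushforward under $L/\varepsilon$ of the normalized restriction of $\mu_X$ to $B(x,\varepsilon)$ converges weakly to the uniform measure on the unit ball of $V$;
\item[(L3)] for almost every $y$, as $z\to x$,
\[
d_X(z,y)^2=d_X(x,y)^2-2\langle Lz,Ly\rangle+o(d_X(x,z));
\]
\item[(L4)] $L$ is injective on a set of full measure.
\end{enumerate}
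We say that $X$ \emph{has logarithms} if it has one at almost every point.
\end{definition}

\begin{proposition}\label{prop:log}
The following MMSs have logarithms:
\begin{enumerate}
\item a $d$-dimensional Alexandrov space with a fully supported probability measure that is absolutely continuous with respect to $\Haus^d$;
\item the support of a compactly supported absolutely continuous probability measure on $\R^d$, with that measure and the Euclidean distance.
\end{enumerate}
\end{proposition}

Theorem~\ref{thm:main} follows from the next result, which also allows an additional kernel.

\begin{theorem}\label{thm:general}
Let $X$ and $X'$ be MMSs that have logarithms, with continuous kernels $\kappa$ and $\kappa'$. If a $13$-correspondence preserves both the distance and the kernel, then some isomorphism $X\to X'$ carries $\kappa$ to $\kappa'$.
\end{theorem}

\subsection{The Euclidean problem}

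To prove Theorem~\ref{thm:general} we fix one entry of each tuple at a base point and let the other twelve tend to it. In the limit they become tangent vectors. The global geometry survives as a countable family of polynomials in two tangent vectors. We are left with the following statement.

\begin{theorem}\label{thm:euclid}
Let $V$ and $V'$ be Euclidean spaces, and let $(P_s)$ and $(P'_s)$ be countable families of polynomials on $V\times V$ and $V'\times V'$. Suppose that a $12$-correspondence between the unit balls, with their uniform measures, preserves the inner product and each pair $(P_s,P'_s)$. Then there is a linear isometry $g$ of $V$ onto $V'$ with $P'_s(ga,gb)=P_s(a,b)$ for all $s,a,b$.
\end{theorem}

The number of variables is independent of both the dimension and the degrees. These two independences have separate sources.

\subsection{Generic subspaces}

Let $C$ be a complex trilinear form on a product $E_1\times E_2\times E_3$ of finite-dimensional Hermitian spaces. Call a triple of complex subspaces $D_i\subseteq E_i$ \emph{closed} if $C$ vanishes on each of
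\[
D_1^\perp\times D_2\times D_3,\qquad D_1\times D_2^\perp\times D_3,\qquad D_1\times D_2\times D_3^\perp.
\]
This is the analogue of a subalgebra when $C$ is viewed as a multiplication. The next lemma removes the dependence on the dimension.

\begin{lemma}[Four vectors suffice]\label{lem:four}
Draw one standard complex Gaussian vector in each $E_i$, and a second one in one prescribed $E_i$, all independently. Almost surely, for every closed triple $(D_1,D_2,D_3)$ containing these four vectors, $C$ vanishes on $D_1^\perp\times D_2^\perp\times D_3^\perp$.
\end{lemma}

Now let $\mathbf P=(P_s)$ be a finite family of polynomials on $V\times V$, with $V$ Euclidean. Write $\nabla_1,\nabla_2$ for the two partial gradients. For $U=(v_1,\dots,v_{10})\in V^{10}$, let $D_{\mathbf P}(U)$ be the smallest subspace $D$ that contains $v_1,\dots,v_{10}$ and satisfies
\begin{equation}\label{eq:closed}
\nabla_iP_s(a,b)\in D\qquad\text{for all }a,b\in D,\ i\in\{1,2\}\text{ and all }s.
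\end{equation}
Call $U$ \emph{regular} for $\mathbf P$ if $\dim D_{\mathbf P}(U)$ is as large as possible. Applying Lemma~\ref{lem:four} to third derivatives gives the following.

\begin{proposition}\label{prop:cubic}
The regular tuples form an open dense subset of $V^{10}$. If $U$ is regular and $W=D_{\mathbf P}(U)^\perp$, then the third derivative $\partial^3P_s(v_1,v_2)$ vanishes on $(W\times W)^3$ for every $s$.
\end{proposition}

This identity holds for all regular tuples, so it can be differentiated with respect to $U$. Doing so removes the dependence on the degrees.

\begin{proposition}\label{prop:rigid}
Let $\mathbf P=(P_s)$ and $\mathbf P'=(P'_s)$ be finite families of polynomials on $V\times V$. Let $U$ be regular for both, with $D_{\mathbf P}(U)=D_{\mathbf P'}(U)=D$. If $P_s$ and $P'_s$ have the same derivatives of orders $0$, $1$ and $2$ at every point of $D\times D$, for every $s$, then $\mathbf P=\mathbf P'$.
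\end{proposition}

\subsection{Shapes, graphons and heat kernels}

The geodesic distance need not be part of the input. Call a smooth symmetric kernel on a closed manifold $M$ with measure $\mu$ \emph{nondegenerate} if $x\mapsto\kappa(x,\cdot)$ is an injective immersion of $M$ into $L^2(\mu)$.

\begin{corollary}\label{cor:kernels}
Let $X$ and $Y$ be kernel spaces from the same one of the following classes, with $\dWL{13}(X,Y)=0$.
\begin{enumerate}
\item Compactly supported absolutely continuous probability measures on $\R^d$, with the Euclidean distance. Then $X$ and $Y$ differ by a Euclidean isometry.
\item Closed connected smooth submanifolds of $\R^d$, with normalized volume and the Euclidean distance. Then $X$ and $Y$ differ by a Euclidean isometry.
\item Closed connected manifolds with a smooth positive probability density and a nondegenerate kernel. Then a diffeomorphism $X\to Y$ preserves the measure and the kernel.
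\item Closed connected Riemannian manifolds with normalized volume and the heat kernel, relative to that measure, at one fixed time. Then $X$ and $Y$ are isometric.
\end{enumerate}
By Proposition~\ref{prop:hom}, the same conclusions hold if $\hom(G,X)=\hom(G,Y)$ for all multigraphs $G$ of treewidth at most $13$.
\end{corollary}

In the last class, the densities of cycles are values of the heat trace. They carry exactly the information in the Laplace spectrum, which does not determine the manifold \cite{Mil64}. Passing from cycles to treewidth $13$ repairs this in all dimensions.

\section{Relationship with the GW distance}\label{sec:GW}

By Proposition~\ref{prop:basic} and Theorem~\ref{thm:main}, $\dWL{13}$ is a lower bound for $\dGW$ that is itself a metric on isomorphism classes of Alexandrov spaces. On compact families, a finite depth also controls $\dGW$ from above.

\begin{theorem}\label{thm:GW}
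Let $\mathcal K$ be a $\dGW$-compact family of Alexandrov spaces.
\begin{enumerate}
\item For every $\varepsilon>0$ there are $t\ge0$ and $\delta>0$ such that, for all $X,Y\in\mathcal K$,
\[
\dWL{13,t}(X,Y)<\delta\quad\Longrightarrow\quad\dGW(X,Y)<\varepsilon.
\]
In particular, $\dWL{13}$ and $\dGW$ are uniformly equivalent on $\mathcal K$.
\item If the diameters in $\mathcal K$ are bounded, then linear combinations of the functions $\hom(G,\cdot)$, with $G$ of treewidth at most $13$, are dense in $C(\mathcal K,\R)$.
\end{enumerate}
\end{theorem}

For example, $\mathcal K$ may consist of all $d$-dimensional Alexandrov spaces with curvature at least $-1$, diameter at most $R$ and volume at least $v>0$. This family is compact by Gromov's compactness theorem and the convergence of Hausdorff measures \cite[Section 8 and Theorem 10.8]{BGP92}.

\begin{remark}
Compactness cannot be dropped, even for surfaces. Take two nonisomorphic graphs that order $13$ does not distinguish, viewed as MMSs. Replace their points by tiny equal spheres, and join each pair by a much thinner tube of the prescribed length. The resulting surfaces converge to the two graphs in $\dGW$. By Proposition~\ref{prop:basic} their WL distance tends to zero, while their GW distance does not.
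\end{remark}

\section{Conclusion and future directions}

On graphs, the WL hierarchy never becomes complete. On Riemannian manifolds and Alexandrov spaces it is complete at order $13$, whatever the dimension, and on compact families it recovers the GW topology at that order. These results concern separation and topology. They do not assert that the numerical value of a WL distance equals, or converges to, that of the GW distance, and the constants $t$ and $\delta$ in Theorem~\ref{thm:GW} are not effective. Effective bounds would be valuable. We also do not know the smallest order for which Theorem~\ref{thm:main} holds. Finally, it is natural to ask whether the theorem extends to limits of manifolds with a lower bound on Ricci curvature only, where (L4) appears to be the main difficulty.

\newpage
\appendix

\section{Extra details}

\subsection{Useful facts about matrices}

\begin{lemma}\label{lem:perturb}
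Let $w\mapsto H(w)$ be a real-linear map from a finite-dimensional vector space to Hermitian matrices. For almost every $w$, every eigenprojection $p$ of $H(w)$ and every $\delta$, the matrix $pH(\delta)p$ is a multiple of $p$.
\end{lemma}

\begin{proof}
The number of distinct eigenvalues of $H(w)$ is the rank of the Gram matrix $(\tr H(w)^{i+j})_{i,j\ge0}$. It is therefore maximal outside a proper real algebraic set. Take $w$ outside that set, and let $p$ belong to the eigenvalue $\lambda$. The eigenvalues of $H(w+t\delta)$ near $\lambda$ are $\lambda+t\nu+o(t)$, where $\nu$ runs over the eigenvalues of $pH(\delta)p$ on the range of $p$ \cite[Theorem II.5.4]{Kat76}. Two different values of $\nu$ would increase the number of distinct eigenvalues for small $t\neq0$.
\end{proof}

The next lemma is the real form of Specht's criterion for a family of matrices.

\begin{lemma}\label{lem:trace}
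Let $(K_i)$ and $(K'_i)$ be families of operators on Euclidean spaces $V$ and $V'$. Suppose that for every $i$ there is $i^*$ with $K_{i^*}=K_i^{\mathsf T}$ and $K'_{i^*}=(K'_i)^{\mathsf T}$. If corresponding words, including the empty word, have equal traces, then there is a linear isometry $g$ of $V$ onto $V'$ with $gK_i=K'_ig$ for all $i$.
\end{lemma}

\begin{proof}
Orthogonal complements of invariant subspaces are invariant, so $V$ and $V'$ are semisimple modules over the free real algebra on the index set. Their characters agree, so there is a module isomorphism $h:V\to V'$. Transposing shows that $h^{\mathsf T}$ is also a module map. Hence $h^{\mathsf T}h$ commutes with every $K_i$, and $g=h(h^{\mathsf T}h)^{-1/2}$ works.
\end{proof}

\subsection{Useful facts about Alexandrov spaces}\label{app:alex}

Let $X$ be an Alexandrov space of dimension $d$. For $x,y\in X$, choose a shortest path from $x$ to $y$, and let $\log_xy$ be the vector in the tangent cone at $x$ with the direction and length of that path. We use the following results. For Riemannian manifolds they are standard properties of normal coordinates and of the cut locus.
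\begin{enumerate}
\item[(A1)] There is $c\ge1$ with $c^{-1}r^d\le\Haus^d(B(x,r))\le cr^d$ for all $x$ and all $0<r\le\operatorname{diam}X$ \cite[Section 10.6]{BBI01}.
\item[(A2)] At $\Haus^d$-almost every $x$ the tangent cone is $\R^d$ \cite[Theorem A]{OS94}. At such a point, $\varepsilon^{-d}\Haus^d(B(x,\varepsilon))$ tends to the volume of the Euclidean unit ball \cite[Sections 9 and 10]{BGP92}.
\item[(A3)] Uniformly for $z,z'\in B(x,\varepsilon)$, the cone distance $\rho$ between $\log_xz$ and $\log_xz'$ satisfies $\rho=d_X(z,z')+o(\varepsilon)$ \cite[Theorem 10.9.3 and its proof]{BBI01}. By hinge comparison, also $d_X(z,z')\le(1+o(1))\rho$, and $\log_x$ is injective on $X$.
\item[(A4)] For every $x$, almost every $y$ is joined to $x$ by a unique shortest path \cite[Proposition 3.1]{OS94}.
\item[(A5)] For such $y\ne x$, we have $d_X(z,y)=d_X(x,y)-d_X(x,z)\cos\theta+o(d_X(x,z))$ as $z\to x$, where $\theta$ is the angle between $\log_xz$ and $\log_xy$ \cite[Theorem 3.5]{OS94}.
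\end{enumerate}

\section{Proofs}

\subsection{Proofs from Section~\ref{sec:distance}}

\subsubsection{Proof of Proposition~\ref{prop:basic}}

Symmetry and the triangle inequality are inherited from $\dW$. Let $X,Y$ be MMSs and let $\gamma$ be a coupling. Let $e_t$ be the mean distance between $\lab_X^t(\bar x)$ and $\lab_Y^t(\bar y)$ when the pairs $(x_i,y_i)$ are independent with law $\gamma$. Then $\dWL{k,t}(X,Y)\le e_t$, and $e_0$ is at most the GW cost of $\gamma$. Bound the Wasserstein term at depth $t+1$ by drawing the new pair $(w,w')$ from $\gamma$. Replacing one pair by $(w,w')$ does not change the joint law, so $e_{t+1}\le e_t$. Taking the infimum over $\gamma$ gives $\dWL{k}\le\dGW$.

For finite spaces, tabulate the distances between $\lab_X^t(\bar x)$ and $\lab_Y^t(\bar y)$. Each of the at most $n^{2k}$ entries of the next table requires one transport problem between $\mu_X$ and $\mu_Y$. The last table is the cost for a transport problem between $\mu_X^{\otimes k}$ and $\mu_Y^{\otimes k}$. \qed

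\subsubsection{Proof of Proposition~\ref{prop:game}}

For every map $\sigma:\{1,\dots,k\}\to\{1,\dots,k\}$, the label $\lab^t(\bar x\circ\sigma)$ is a Lipschitz function of $\lab^t(\bar x)$, and this function does not depend on the space. This is clear for $t=0$. For the inductive step, given $i$, choose $m\notin\{\sigma(j):j\neq i\}$. Let $\sigma_i$ agree with $\sigma$ except that $\sigma_i(i)=m$. Then
\[
(\bar x\circ\sigma)[i\leftarrow w]=\bar x[m\leftarrow w]\circ\sigma_i.
\]
So the measure in $\lab^{t+1}(\bar x\circ\sigma)$ is the pushforward of the measure in $\lab^{t+1}(\bar x)$ under a fixed Lipschitz map, which proves the claim.

Put $\lab^\infty=(\lab^t)_{t\ge0}$. Relate two $k$-tuples if their labels $\lab^\infty$ agree, and relate shorter tuples if they are initial segments of related $k$-tuples. The claim gives (S), and $\lab^0$ shows that the kernel is preserved.

Since $\lab^{t+1}$ determines $\lab^t$, the hypothesis implies that $\lab_X^\infty$ and $\lab_Y^\infty$ have the same law. Hence related $k$-tuples exist, and the empty tuples are related. Similarly, for related $k$-tuples $\bar x$ and $\bar y$, the maps
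\[
w\mapsto(\lab_X^\infty(\bar x[i\leftarrow w]))_{i\le k},\qquad
w'\mapsto(\lab_Y^\infty(\bar y[i\leftarrow w']))_{i\le k}
\]
have the same law. The gluing lemma gives a coupling under which they agree almost surely. By continuity they agree on its whole support. A subtuple of $(\bar x,w)$ of length at most $k$ is a subtuple of $\bar x$ or of some $\bar x[i\leftarrow w]$. This proves (C) for $k$-tuples, and the same coupling serves for their initial segments. \qed

\subsubsection{Proof of Proposition~\ref{prop:hom}}

Consider multigraphs with $k$ distinct labeled vertices and a tree decomposition of width at most $k$ in which one bag contains all the labeled vertices. Integrating over the unlabeled vertices gives a continuous function on $X^k\sqcup Y^k$. Let $\mathcal G$ be the span of these functions. Gluing along the labeled vertices shows that $\mathcal G$ is an algebra. Adding a bag of size $k+1$ shows that it is closed under
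\[
(f_1,\dots,f_k)\longmapsto\int\prod_{i=1}^kf_i(\bar x[i\leftarrow w])\,d\mu(w).
\]
Every continuous function of $\lab^t$ lies in the uniform closure of $\mathcal G$. For $t=0$ this is the Weierstrass theorem. For the inductive step, the functions $(z,\nu)\mapsto f(z)$ and $(z,\nu)\mapsto\int f_1\otimes\dots\otimes f_k\,d\nu$, with $f,f_i$ bounded and continuous on $Z_t$, separate the points of the compact range of $\lab^{t+1}$. So the Stone--Weierstrass theorem applies. By hypothesis, each element of $\mathcal G$ has equal integrals over $X^k$ and $Y^k$. Hence $\lab_X^t$ and $\lab_Y^t$ have the same law for every $t$. \qed

\subsection{Proofs from Section~\ref{sec:main}}

We prove the algebraic statements first.

\subsubsection{Proof of Lemma~\ref{lem:four}}

The asserted property of the four vectors is semialgebraic, hence measurable. We use induction on $\dim E_1+\dim E_2+\dim E_3$. The statement is trivial if some $E_i$ is zero. By symmetry we may assume that the vectors are $w,u_1\in E_1$, $u_2\in E_2$ and $u_3\in E_3$.

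\paragraph{Splitting along one slice.}
In orthonormal bases, write $C(\delta,y,z)=y^{\mathsf T}A(\delta)z$. The matrix $A(\delta)$ is complex-linear in $\delta$. Put
\[
H(\delta)=\begin{pmatrix}0&A(\delta)\\A(\delta)^*&0\end{pmatrix}.
\]
Condition on a value of $w$ for which Lemma~\ref{lem:perturb} holds for $H$. A change of orthonormal bases conjugates $H$ by a fixed unitary matrix. So, by the singular value decomposition, we may assume that $A(w)$ is a rectangular diagonal matrix with nonnegative entries. Grouping equal singular values gives orthogonal decompositions
\[
E_2=\bigoplus_{\sigma\ge0}F_\sigma,\qquad E_3=\bigoplus_{\sigma\ge0}G_\sigma,
\]
where $F_0$ and $G_0$ are the two kernels of $C(w,\cdot,\cdot)$. For $\sigma>0$ there is an antiunitary map $J_\sigma:F_\sigma\to G_\sigma$ defined by
\[
C(w,y,z)=\sigma\langle z,J_\sigma y\rangle\qquad(y\in F_\sigma,\ z\in G_\sigma).
\]
Here the inner product is linear in its first argument. These spaces and maps depend only on $w$. The components $u_{2,\sigma}\in F_\sigma$ and $u_{3,\sigma}\in G_\sigma$ of $u_2$ and $u_3$, together with $u_1$, are independent standard Gaussian vectors.

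Let $(D_1,D_2,D_3)$ be any closed triple containing the four vectors. Since $w\in D_1$, the form $C(w,\cdot,\cdot)$ is the direct sum of its restrictions to $D_2\times D_3$ and $D_2^\perp\times D_3^\perp$. Taking the singular value decomposition of each summand gives
\[
D_2=\bigoplus_\sigma(D_2\cap F_\sigma),\qquad D_3=\bigoplus_\sigma(D_3\cap G_\sigma),
\]
the same decompositions for $D_2^\perp$ and $D_3^\perp$, and
\[
J_\sigma(D_2\cap F_\sigma)=D_3\cap G_\sigma\qquad(\sigma>0).
\]
In particular $u_{2,\sigma}\in D_2$ and $u_{3,\sigma}\in D_3$. Also, $(D_1,D_2\cap F_\sigma,D_3\cap G_\tau)$ is closed for the restriction $C_{\sigma\tau}$ of $C$ to $E_1\times F_\sigma\times G_\tau$. There are finitely many pairs $(\sigma,\tau)$ with $F_\sigma\ne0$ and $G_\tau\neq0$. It suffices to show for each of them that, almost surely, for all such closed triples,
\begin{equation}\label{eq:goal}
C_{\sigma\tau}=0\quad\text{on}\quad D_1^\perp\times(D_2^\perp\cap F_\sigma)\times(D_3^\perp\cap G_\tau).
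\end{equation}

\paragraph{The case $\sigma=\tau=0$.}
The kernel of $H(w)$ is the sum of the two coordinate blocks indexed by $0$. The compression of $H(\delta)$ to it has zero diagonal blocks and is scalar, so it is zero. Hence $C_{00}=0$.

\paragraph{The case $\sigma=\tau>0$.}
The $\sigma$-eigenspace of $H(w)$ consists of the vectors $(\xi,\xi)$ supported in the two coordinate blocks indexed by $\sigma$. The compression of $H(\delta)$ to it is the Hermitian part of the block $A(\delta)_{\sigma\sigma}$. This Hermitian part is scalar for every $\delta$. Replacing $\delta$ by $\sqrt{-1}\,\delta$ shows that the anti-Hermitian part is scalar too. Hence there is a linear functional $\lambda$ with
\[
C_{\sigma\sigma}(\delta,y,z)=\lambda(\delta)\langle z,J_\sigma y\rangle.
\]
Take $y=u_{2,\sigma}\in D_2$, which is almost surely nonzero, and $z=J_\sigma y\in D_3$. For $\delta\in D_1^\perp$, closedness gives $\lambda(\delta)|y|^2=0$. So $\lambda$ vanishes on $D_1^\perp$, and \eqref{eq:goal} follows.

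\paragraph{The case $\sigma\ne\tau$.}
After exchanging $E_2$ and $E_3$ if necessary, assume $\sigma>0$. Consider
\[
u_1\in E_1,\qquad u_{2,\sigma}\in F_\sigma,\qquad J_\sigma^{-1}u_{3,\sigma}\in F_\sigma,\qquad u_{3,\tau}\in G_\tau.
\]
These are four standard complex Gaussian vectors, and they are independent because $\sigma\ne\tau$. They lie in the closed triple $(D_1,D_2\cap F_\sigma,D_3\cap G_\tau)$. Since $G_\sigma\neq0$, we have $\dim G_\tau<\dim E_3$. The induction hypothesis applies to $C_{\sigma\tau}$, now with two vectors in the second space, and gives \eqref{eq:goal}. \qed

\subsubsection{Proof of Proposition~\ref{prop:cubic}}

A \emph{term} is a formal expression built from $v_1,\dots,v_{10}$ by rational linear combinations and the operations $(\alpha,\beta)\mapsto\nabla_iP_s(\alpha,\beta)$. Each term $\alpha$ defines a polynomial map $U\mapsto\alpha(U)$. The values of the terms at $U$ are dense in their real span, so by continuity this span satisfies \eqref{eq:closed}. It therefore equals $D_{\mathbf P}(U)$.

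It follows that the regular tuples form a nonempty Zariski open set, which is open and dense in the usual topology. If some terms form a basis of $D_{\mathbf P}(U)$ at a regular $U$, then by maximality of the dimension they do so at all nearby tuples. So the orthogonal projection onto $D_{\mathbf P}(U)^\perp$ depends smoothly on the regular tuple $U$. By continuity, it suffices to prove the asserted vanishing for almost every $U$.

Fix $x=(v_1,v_2)$, and let $v_3,\dots,v_{10}$ be independent Gaussian vectors. Put $D=D_{\mathbf P}(U)$ and $W=D^\perp$. By \eqref{eq:closed}, the derivative of $P_s$ in any direction $\eta\in W\times W$ vanishes identically on $D\times D$. Differentiating twice along $D\times D$ gives
\begin{equation}\label{eq:DDW}
\partial^3P_s(x)(\xi,\xi',\eta)=0\qquad(\xi,\xi'\in D\times D,\ \eta\in W\times W).
\end{equation}
Restricting each argument of $\partial^3P_s(x)$ to one of the two copies of $V$ gives eight trilinear forms on $V$. Let $C$ be the complexification of one of them. It does not depend on $v_3,\dots,v_{10}$. By \eqref{eq:DDW} and the symmetry of third derivatives, $(D_{\mathbb C},D_{\mathbb C},D_{\mathbb C})$ is closed for $C$. The space $D_{\mathbb C}$ contains the four independent complex Gaussian vectors $v_{2j+1}+\sqrt{-1}\,v_{2j+2}$, $1\le j\le4$. By Lemma~\ref{lem:four}, $C$ almost surely vanishes on $W_{\mathbb C}^3$. This holds for each of the eight forms and each $s$, which proves the proposition. \qed

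\subsubsection{Proof of Proposition~\ref{prop:rigid}}

Let $W=D^\perp$ and $R_s=P_s-P'_s$. For $x\in D\times D$ and $w\in W\times W$, write $R_s(x+w)=\sum_jR_{s,j}(x,w)$, with $R_{s,j}$ homogeneous of degree $j$ in $w$. Suppose $\mathbf P\ne\mathbf P'$, and let $m$ be the least $j$ for which some $R_{s,j}$ is nonzero. By hypothesis, $m\ge3$. On bounded sets, at distance $O(t)$ from $D\times D$, we have
\begin{equation}\label{eq:order}
\nabla R_s=O(t^{m-1}),\qquad\partial^3R_s=O(t^{m-3}).
\end{equation}

Let $U_0\in D^{10}$ be close enough to $U$ to be regular for both families. The subspaces $D_{\mathbf P}(U_0)$ and $D_{\mathbf P'}(U_0)$ are contained in $D$ and have the same dimension as $D$, so both equal $D$. Let $x$ be the pair of the first two entries of $U_0$. Fix $w\in W\times W$, and let $U_t$ be obtained from $U_0$ by replacing $x$ with $x+tw$. For small $t>0$ it is regular for both families.

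For a term $\alpha$, let $\alpha'$ denote the same expression evaluated with $\mathbf P'$. Each $\alpha(U_t)$ is within $O(t)$ of $D$, because $\alpha(U_0)\in D$. We claim that
\begin{equation}\label{eq:terms}
\alpha(U_t)-\alpha'(U_t)=O(t^{m-1}).
\end{equation}
This holds for $v_1,\dots,v_{10}$ and passes to linear combinations. It passes to gradients by \eqref{eq:order} and the identity
\[
\nabla_iP_s(\alpha,\beta)-\nabla_iP'_s(\alpha',\beta')
=\nabla_iR_s(\alpha,\beta)+\big(\nabla_iP'_s(\alpha,\beta)-\nabla_iP'_s(\alpha',\beta')\big).
\]

Choose terms whose values at $U_0$ form a basis of $D$. For small $t$, their two evaluations at $U_t$ are bases of $D_{\mathbf P}(U_t)$ and $D_{\mathbf P'}(U_t)$. Let $w_t$ and $w'_t$ be the componentwise projections of $w$ onto the orthogonal complements of these two spaces. Then $w_t=w+O(t)$, and \eqref{eq:terms} gives $w_t-w'_t=O(t^{m-1})$. Proposition~\ref{prop:cubic} says that
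\[
\partial^3P_s(x+tw)(w_t,w_t,w_t)=0=\partial^3P'_s(x+tw)(w'_t,w'_t,w'_t).
\]
Therefore $\partial^3R_s(x+tw)(w_t,w_t,w_t)=O(t^{m-1})$. On the other hand, by \eqref{eq:order},
\begin{align*}
\partial^3R_s(x+tw)(w_t,w_t,w_t)&=\frac{d^3}{dt^3}R_s(x+tw)+O(t^{m-2})\\
&=m(m-1)(m-2)\,R_{s,m}(x,w)\,t^{m-3}+O(t^{m-2}).
\end{align*}
Hence $R_{s,m}(x,w)=0$. Here $s$ and $w$ are arbitrary, and $x$ ranges over a nonempty open subset of $D\times D$. So every $R_{s,m}$ is the zero polynomial, contrary to the choice of $m$. \qed

\subsubsection{Proof of Theorem~\ref{thm:euclid}}

All integrals below are taken with respect to the uniform probability measure on the unit ball. In dimension $d$ we have $\int|z|^2dz=d/(d+2)$, so (I) shows that $V$ and $V'$ have the same dimension $d$. The linear isometries from $V$ to $V'$ form a compact set, and each index $s$ imposes a closed condition on them. It therefore suffices to treat finite families $\mathbf P$ and $\mathbf P'$. Let $N$ bound their degrees.

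\paragraph{Step 1: preserved quantities.}
Call a vector-valued expression $\alpha(U)$ \emph{visible} if the function $\langle\alpha(U),z\rangle$ of $11$ variables is preserved. Call an operator-valued expression $K(U)$ visible if the function $\langle K(U)z,z'\rangle$ of $12$ variables is preserved. We have
\begin{align*}
\langle\alpha,\beta\rangle&=(d+2)\int\langle\alpha,v\rangle\langle\beta,v\rangle\,dv,\\
\langle K_1K_2z,z'\rangle&=(d+2)\int\langle K_2z,v\rangle\langle K_1v,z'\rangle\,dv,\\
\tr K&=(d+2)\int\langle Kv,v\rangle\,dv.
\end{align*}
Each integrand involves at most $13$ variables, and each factor at most $12$. By (I), inner products of visible vectors are preserved, products of visible operators are visible, and traces of visible operators are preserved. The operator $\alpha\beta^{\mathsf T}$ is visible whenever $\alpha$ and $\beta$ are.

Let $\Gamma(a,v)$ be the reproducing kernel of the polynomials of degree at most $N$ in $L^2$ of the unit ball. It is a polynomial that is invariant under simultaneous orthogonal transformations of $a$ and $v$. So it is a polynomial in $|a|^2$, $\langle a,v\rangle$ and $|v|^2$, and the same polynomial serves for $V$ and $V'$. For all $a,b\in V$,
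\begin{equation}\label{eq:reproduce}
P_s(a,b)=\iint\Gamma(a,v)\,\Gamma(b,w)\,P_s(v,w)\,dv\,dw.
\end{equation}
Differentiate \eqref{eq:reproduce} at most twice, in directions $z$ and $z'$, each derivative acting on $a$ or on $b$. Then substitute visible vectors $\alpha(U)$ and $\beta(U)$ for $a$ and $b$. The differentiated kernels are polynomials in inner products, each of which is a preserved function of at most $11$ variables.

One of the two kernels carries at most one derivative, and we integrate over its variable first. That integral involves only $U$, $v$, $w$ and at most one of $z,z'$. By (I), the result is a preserved function of at most $12$ variables. The second integral again involves at most $13$ variables, so (I) applies once more. We conclude that $P_s(\alpha,\beta)$ is preserved, and that the gradients $\nabla_iP_s(\alpha,\beta)$ and the Hessian blocks $\nabla_i\nabla_jP_s(\alpha,\beta)$ are visible. In particular, by induction, all terms are visible.

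\paragraph{Step 2: related regular tuples.}
By (E), every $10$-tuple in either ball is related to a $10$-tuple in the other. If $U\equiv U'$, the Gram matrices of the terms agree, so $\dim D_{\mathbf P}(U)=\dim D_{\mathbf P'}(U')$. Regular tuples are dense, so both maximal dimensions are attained in the balls, and hence they are equal. We may therefore fix related tuples $U$ and $U'$ that are regular for $\mathbf P$ and $\mathbf P'$ respectively.

\paragraph{Step 3: the isometry.}
Consider the operators $\alpha\beta^{\mathsf T}$ and $\nabla_i\nabla_jP_s(\alpha,\beta)$ at $U$, for all terms $\alpha,\beta$, and their counterparts at $U'$. These families are closed under transposition. By Step 1, corresponding words have equal traces. Lemma~\ref{lem:trace} gives an isometry $g:V\to V'$ that intertwines them.

Since $g$ intertwines all the operators $\alpha\beta^{\mathsf T}$, we have $g\alpha(U)=\pm\alpha'(U')$, with one sign for all terms. Replacing $g$ by $-g$ if necessary, we take the sign to be $+$. Identify $V'$ with $V$ by means of $g$. Then $U=U'$, and the two generated subspaces are the same subspace $D$. At every point $(\alpha(U),\beta(U))$, the polynomials $P_s$ and $P'_s$ have equal values by Step 1, equal gradients because gradients are terms, and equal Hessians by the choice of $g$. These points are dense in $D\times D$. Proposition~\ref{prop:rigid} now gives $\mathbf P=\mathbf P'$. \qed

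\subsubsection{Proof of Theorem~\ref{thm:general}}

Write $\mu,\mu'$ for the measures and $\equiv$ for the correspondence. Apply (C) to the empty tuples. Almost every pair for the resulting coupling consists of related points at which logarithms exist. Fix such a pair $x\equiv x'$, with logarithms $L:X\to V$ and $L':X'\to V'$.

\paragraph{Step 1: passing to the tangent spaces.}
Let $\bar v$ and $\bar v'$ be tuples of the same length $j\le12$ in the unit balls of $V$ and $V'$. Write $\bar v\sim\bar v'$ if there are $\varepsilon_m\to0$ and tuples $\bar z_m\in B(x,\varepsilon_m)^j$ and $\bar z'_m\in B(x',\varepsilon_m)^j$ with
\[
(x,\bar z_m)\equiv(x',\bar z'_m),\qquad L\bar z_m/\varepsilon_m\to\bar v,\qquad L'\bar z'_m/\varepsilon_m\to\bar v'.
\]
The empty tuples are related, and (S) is inherited from $\equiv$. By (L1), $\sim$ preserves norms and distances, and hence inner products.

To verify (C), let $\gamma_m$ be a coupling given by (C) for $(x,\bar z_m)\equiv(x',\bar z'_m)$. On its support, $d_X(x,w)=d_{X'}(x',w')$. So its normalized restriction to $B(x,\varepsilon_m)\times B(x',\varepsilon_m)$ couples the normalized restrictions of $\mu$ and $\mu'$. Let $\nu_m$ be the pushforward of this restriction under $(L/\varepsilon_m,L'/\varepsilon_m)$. By (L2), along a subsequence, $\nu_m$ converges weakly to a coupling $\nu$ of the uniform measures on the two balls.

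Let $(u,u')\in\supp\nu$. Every neighborhood of $(u,u')$ has positive $\nu_m$-measure for large $m$. So along a further subsequence there are pairs $(w_m,w'_m)\in\supp\gamma_m$, lying in the $\varepsilon_m$-balls, whose rescaled logarithms tend to $(u,u')$. Any subtuple of $(\bar z_m,w_m)$ of length at most $12$, preceded by $x$, is $\equiv$-related to its counterpart. Hence corresponding subtuples of $(\bar v,u)$ and $(\bar v',u')$ of length at most $12$ are $\sim$-related. Thus $\sim$ is a $12$-correspondence.

\paragraph{Step 2: encoding the space by polynomials.}
For $h\in\{1,d_X,\kappa\}$ and integers $i,j\ge0$, define
\[
P_{h,i,j}(a,b)=\iint\langle a,Ly_1\rangle^i\,\langle b,Ly_2\rangle^j\,h(y_1,y_2)\,d\mu(y_1)\,d\mu(y_2).
\]
Define $P'_{h,i,j}$ in the same way from the corresponding function $h'$ on $X'$. We claim that $\sim$ preserves these polynomials. Put
\[
q_\varepsilon(z,y)=\frac{d_X(x,y)^2-d_X(z,y)^2}{2\varepsilon}.
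\]
Two applications of (I) show that, for fixed $\varepsilon$, the function
\begin{equation}\label{eq:approx}
\iint q_\varepsilon(z_1,y_1)^i\,q_\varepsilon(z_2,y_2)^j\,h(y_1,y_2)\,d\mu(y_1)\,d\mu(y_2)
\end{equation}
of $(x,z_1,z_2)$ is preserved by $\equiv$. For $z\in B(x,\varepsilon)$ we have $|q_\varepsilon(z,y)|\le\operatorname{diam}X$. If $z_m\in B(x,\varepsilon_m)$ and $Lz_m/\varepsilon_m\to a$, then (L3) gives $q_{\varepsilon_m}(z_m,y)\to\langle a,Ly\rangle$ for almost every $y$. So along the sequences that witness $(a,b)\sim(a',b')$, dominated convergence shows that \eqref{eq:approx} tends to $P_{h,i,j}(a,b)$ in $X$ and to $P'_{h,i,j}(a',b')$ in $X'$. This proves the claim.

\paragraph{Step 3: recovering the space.}
By Theorem~\ref{thm:euclid}, we may identify $V'$ with $V$ isometrically so that $P_{h,i,j}=P'_{h,i,j}$ for all $h,i,j$. Powers of linear forms span the polynomials on $V$. Hence the compactly supported signed measures
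\[
(L\times L)_\#(h\,\mu^{\otimes2})\qquad\text{and}\qquad(L'\times L')_\#(h'\,\mu'^{\otimes2})
\]
have the same moments, and so are equal. Taking $h=1$ gives $L_\#\mu=L'_\#\mu'=:\lambda$.

By (L4), each logarithm is an injective Borel map on a Borel set of full measure, and such a map has a Borel inverse on its image. So there are Borel functions $\hat h$ and $\hat h'$ with $h=\hat h\circ(L\times L)$ and $h'=\hat h'\circ(L'\times L')$ almost everywhere. The equality of the two signed measures says that $\hat h=\hat h'$ almost everywhere for $\lambda^{\otimes2}$.

Let $\gamma$ be a coupling of $\mu$ and $\mu'$ concentrated on $\{(y,y'):Ly=L'y'\}$. Then
\[
h(y_1,y_2)=h'(y'_1,y'_2)
\]
for $\gamma^{\otimes2}$-almost all $((y_1,y'_1),(y_2,y'_2))$, and by continuity on all of $(\supp\gamma)^2$. The set $\supp\gamma$ projects onto $X$ and onto $X'$. Taking $h=d_X$ shows that it is the graph of a surjective isometry, which is measure-preserving because $\gamma$ is a coupling. Taking $h=\kappa$ shows that this isometry carries $\kappa$ to $\kappa'$. \qed

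\subsubsection{Proof of Proposition~\ref{prop:log}}

In the first case, write $\mu=f\Haus^d$. By (A1), $\Haus^d$ is doubling, so the Lebesgue differentiation theorem holds. Together with (A2), this shows that $\mu$-almost every $x$ is a Lebesgue point of $f$ with $f(x)>0$ and with tangent cone $\R^d$. At such a point take $L=\log_x$. This map is continuous at every point joined to $x$ by a unique shortest path, so it is measurable by (A4). Conditions (L1) and (L4) are part of (A3). Condition (L3) follows from (A4) by squaring (A5).

For (L2), note that $L/\varepsilon$ maps $B(x,\varepsilon)$ into the unit ball. By (A3), its inverse is $(1+o(1))\varepsilon$-Lipschitz. So the pushforward of $\varepsilon^{-d}\Haus^d|_{B(x,\varepsilon)}$ is at most $1+o(1)$ times Lebesgue measure on the unit ball. By (A2), its total mass tends to the volume of that ball. It therefore converges to Lebesgue measure on the ball. Since $x$ is a Lebesgue point with $f(x)>0$, the density $f$ does not affect the normalized limit.

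In the second case, take $Ly=y-x$ at a Lebesgue point $x$ at which the density is positive. All four conditions are immediate. \qed

\subsubsection{Proof of Theorem~\ref{thm:main}}

Isomorphic spaces are at distance zero. Conversely, suppose $\dWL{13}(X,Y)=0$. Proposition~\ref{prop:game} gives a $13$-correspondence that preserves the distance. We show that $Y$ has logarithms.

By (E), any two points of $Y$ are related to two points of $X$. The latter have a midpoint, and (E) transfers it to $Y$. A compact metric space with midpoints is geodesic. Likewise, every quadruple in $Y$ is isometric to a quadruple in $X$, so $Y$ satisfies the same curvature condition as $X$.

Every $y\in Y$ is related to some $x\in X$, and (I) gives $\mu_Y(B(y,r))=\mu_X(B(x,r))$ for all $r$. By (A1), $\mu_Y(B(y,r))$ is comparable to $r^d$, uniformly in $y$ and in $r\le\operatorname{diam}Y$, where $d=\dim X$. Thus $Y$ is Ahlfors $d$-regular. In particular it has Hausdorff dimension $d$, and $\mu_Y$ is comparable to $\Haus^d$.

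So $Y$ is an Alexandrov space with an absolutely continuous measure. By Proposition~\ref{prop:log}, both $X$ and $Y$ have logarithms, and Theorem~\ref{thm:general} gives an isomorphism. \qed

\subsubsection{Proof of Corollary~\ref{cor:kernels}}

Take a $13$-correspondence that preserves the kernel. Part 1 follows from Proposition~\ref{prop:log} and Theorem~\ref{thm:general}, because an isometry between subsets of $\R^d$ extends to $\R^d$.

In part 2 let $\rho$ be the Euclidean distance, and in part 3 let $\rho(x,y)=\|\kappa(x,\cdot)-\kappa(y,\cdot)\|_{L^2}$. In both cases $\rho$ is preserved, by (I) in the second case. In both cases $\rho$ is the chordal distance of a smooth embedding into a Hilbert space. Let $\varrho$ be the geodesic distance of the induced Riemannian metric. Since $\varrho/\rho\to1$ uniformly as $\rho\to0$,
\[
\varrho(x,y)=\lim_{\varepsilon\to0}\ \inf\Big\{\sum_{i<m}\rho(p_i,p_{i+1}):\ p_0=x,\ p_m=y,\ \rho(p_i,p_{i+1})\le\varepsilon\Big\}.
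\]
If $(x,y)\equiv(x',y')$, such a chain can be transferred one point at a time: given $(p_i,y)\equiv(p'_i,y')$, add $p_{i+1}$ by (E) and drop $p_i$ by (S). The new chain has the same step lengths, and it ends at $y'$ because $\rho(p'_m,y')=0$. Hence $\varrho$ is preserved. Proposition~\ref{prop:log} and Theorem~\ref{thm:general} give a $\varrho$-isometry that preserves the measure and the kernel. In part 2 it extends to a Euclidean isometry. In part 3 it is a diffeomorphism by the Myers--Steenrod theorem.

For part 4, the heat kernel at time $s>0$ is $\sum_ie^{-\lambda_is}\varphi_i(x)\varphi_i(y)$, where the $\varphi_i$ are orthonormal eigenfunctions. Their span is $C^1$-dense in the smooth functions, so they separate points and tangent vectors. The heat kernel is therefore nondegenerate (compare \cite{BBG94}). Part 3 gives a diffeomorphism that intertwines the heat operators at time $s$, and hence the Laplacians. Comparing principal symbols shows that it is an isometry. \qed

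\subsection{Proofs from Section~\ref{sec:GW}}

\subsubsection{Proof of Theorem~\ref{thm:GW}}

By Proposition~\ref{prop:basic}, each $\dWL{13,t}$ is continuous with respect to $\dGW$. The open sets $\{\dWL{13,t}>0\}\subseteq\mathcal K\times\mathcal K$ increase with $t$, because $\lab^{t+1}$ determines $\lab^t$. By Theorem~\ref{thm:main}, they cover the compact set $\{\dGW\ge\varepsilon\}$. So a single $\dWL{13,t}$ is positive on that set, and is bounded below there by some $\delta>0$. This proves part 1.

If the diameters are at most $R\ge1$, then changing one edge factor at a time under a coupling gives
\[
|\hom(G,X)-\hom(G,Y)|\le|E(G)|\,R^{|E(G)|}\,\dGW(X,Y).
\]
So the densities are continuous on $\mathcal K$. Disjoint unions do not increase treewidth, so the densities of treewidth at most $13$ span an algebra, which contains the constants. This algebra separates the points of $\mathcal K$ by Proposition~\ref{prop:hom} and Theorem~\ref{thm:main}. The Stone--Weierstrass theorem gives part 2. \qed

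\end{document}
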